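\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{A linear integral equation and an explicit series for the optimal control of linear distributed time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite horizon quadratic control problem with positive definite weights is considered for linear retarded systems with arbitrary bounded state delays, pointwise or distributed, and an undelayed input. The nonlinear Riccati equations and the accompanying stability hypothesis are replaced by one linear integral equation on the delay interval. Its coefficients come from a Fourier integral of the open-loop data, which is defined when no mode on the imaginary axis is uncontrollable. Under this necessary condition, the equation is solvable if and only if the system is stabilizable, and its unique solution gives the optimal control. The Bellman functional and the optimal control are then also sums of explicit series. For large odd $N$, a reweighting of the first $N$ terms gives global lower and upper bounds for the Bellman functional with a computable relative gap of at most $(c/N)^{4N}$, and a stabilizing control with excess cost $O((c/N)^{8N})$.
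\end{abstract}

\section{Introduction}

Dynamic Programming for time-delay systems goes back to Krasovskii \cite{Kras}. Ross and Fl\"ugge-Lotz \cite{Ross} described the optimal control for one pointwise delay by coupled algebraic, ordinary and partial differential Riccati equations. Ortega-Mart\'inez, Santos-S\'anchez, Rodr\'iguez-Guerrero and Mondi\'e \cite{OSRM} treated an additional distributed delay. Their main theorem says that a solution of the Riccati equations with a positive definite first matrix gives the optimal control, provided that this control is stabilizing. They also prove a local cubic lower bound for the Bellman functional, and they express the functional through the delay Lyapunov matrix of the closed loop. That matrix depends on the unknown optimal gain.

It has long been known from the operator Riccati equation that stabilizability implies the existence of a unique stabilizing solution \cite{DMM,VK}. This solution is usually computed by solving Riccati equations of increasing dimension \cite{Gibson,KS}, or by iterations that start from a stabilizing gain \cite{SMK,CPJ,Reis}. Exact solutions have been found by changing the performance index \cite{KL}. Dolgii \cite{Dolgii} finds them by an inverse method, in which the solution is prescribed and a linear integral equation determines the plant.

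Some reductions to linear problems are known as well. On a finite horizon there are factorization methods \cite{Milman}. On the infinite horizon the gain satisfies a linear equation once a spectral factorization, itself a nonlinear problem, has been carried out \cite{CW}. The closest approach to the present one extracts the Riccati solution from a spectral projection of the Hamiltonian. It is due to Roberts \cite{Roberts} for matrices, and it was developed for dichotomous operators in \cite{LRR,BMR}. We have not found in this literature a linear convolution equation on the delay interval that determines the optimal gain of a general, possibly unstable, retarded system, nor bounds of the kind proved in section 4.

Here we extend the delay Lyapunov matrix to controlled systems that need not be stable, using only open-loop data. With this matrix, all the hypotheses of the main theorem of \cite{OSRM} are replaced by one linear equation. Symmetry, positivity, closed-loop stability and the Riccati equations become consequences of that equation. The same matrix gives the Bellman functional and the optimal control as explicit series, and it gives finite formulas with computable errors that decay factorially. No stabilizing gain, characteristic root or spectral factor has to be known. The weights are positive definite and the input is undelayed, as in \cite{OSRM}, but the state delays may be given by any finite measure on a bounded interval.

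Section 2 formulates the problem and states the two main theorems, which are proved in section 3. Section 4 contains the bounds for the Bellman functional and the associated suboptimal controls. Examples follow in section 5, and conclusions in section 6.

We write $\mathrm{PC}$ for the piecewise continuous functions from $[-h,0]$ to $\R^n$, with supremum norm $\|\cdot\|_h$, and $x_t(\theta)=x(t+\theta)$. The norm $\|\cdot\|$ of a vector is Euclidean, and that of a matrix is the induced norm. The Sobolev spaces are denoted by $H^k$, the pairing of $H^1(\R)$ with $H^{-1}(\R)$ by $(\cdot,\cdot)$, and the unit mass at zero by $\delta$. We use the transform $\hat f(s)=\int_\R e^{-st}f(t)\,dt$, with $s=i\omega$ unless stated otherwise, and we put $Z^\sim(s)=Z^T(-s)$. A function or distribution is \emph{causal} if it is supported in $[0,\infty)$. The letters $c,C$ denote positive constants that depend only on the system and the weights.

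\section{Preliminaries and Problem Statement}

The system studied in \cite{OSRM} is
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bx(t-h)+\int_{-h}^0E(\theta)x(t+\theta)\,d\theta+Du(t),\qquad x_0=\varphi\in\mathrm{PC},
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^r$ and $E$ continuous. It is a special case of
\begin{equation}\label{gen}
\dot x(t)=\int_{[-h,0]}d\eta(\theta)\,x(t+\theta)+Du(t),\qquad x_0=\varphi\in\mathrm{PC},
\end{equation}
where $\eta$ is a finite real $n\times n$ matrix measure. Let $\nu$ be the total variation of $\eta$ on $[-h,0)$. For symmetric $Q>0$ and $R>0$, the performance index and the Bellman functional are
\[
J(\varphi,u)=\int_0^\infty\big(x^TQx+u^TRu\big)\,dt,\qquad V(\varphi)=\inf_uJ(\varphi,u)\in[0,\infty].
\]
The infimum is taken over all locally square integrable inputs. Put
\[
S=DR^{-1}D^T,\qquad q=\lambda_{\min}(Q),\qquad \Delta(s)=sI-\int e^{s\theta}d\eta(\theta).
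\]
A control law
\begin{equation}\label{law}
u(x_t)=\Gamma_0x(t)+\int_{-h}^0\Gamma_1(\theta)x(t+\theta)\,d\theta,\qquad\Gamma_1\in L^2,
\end{equation}
is \emph{admissible} if the closed loop is exponentially stable. With $\Gamma(s)=\Gamma_0+\int_{-h}^0\Gamma_1(\theta)e^{s\theta}d\theta$, this holds if and only if $\det(\Delta-D\Gamma)$ has no zero in $\operatorname{Re}s\ge0$. In that case $(\Delta-D\Gamma)^{-1}$ is the transform of a causal, exponentially decaying fundamental matrix \cite{HVL}. The system is \emph{stabilizable} if an admissible law exists.

The result to be improved is the following.

\begin{theorem}[Ortega-Mart\'inez et al.\ {\cite[Theorem 2]{OSRM}}]\label{old}
The law
\begin{equation}\label{opt}
u^*(x_t)=-R^{-1}D^T\Big(\Pi_0x(t)+\int_{-h}^0\Pi_1(\theta)x(t+\theta)\,d\theta\Big)
\end{equation}
is optimal for \eqref{sys} under two hypotheses:
\begin{itemize}
\item[a)] it is admissible;
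\item[b)] $\Pi_0=\Pi_0^T>0$, and for some $\Pi_2(\xi,\theta)=\Pi_2^T(\theta,\xi)$,
\end{itemize}
\begin{equation}\label{ric}
\begin{aligned}
&1)\quad A^T\Pi_0+\Pi_0A-\Pi_0S\Pi_0+\Pi_1(0)+\Pi_1^T(0)+Q=0,\\
&2)\quad \Pi_1'(\theta)=(A^T-\Pi_0S)\Pi_1(\theta)+\Pi_2(0,\theta)+\Pi_0E(\theta),\\
&3)\quad (\partial_\xi+\partial_\theta)\Pi_2(\xi,\theta)=M(\xi,\theta),\\
&4)\quad \Pi_1(-h)=\Pi_0B,\qquad\qquad 5)\quad\Pi_2(-h,\theta)=B^T\Pi_1(\theta),
\end{aligned}
\end{equation}
where $M(\xi,\theta)=E^T(\xi)\Pi_1(\theta)+\Pi_1^T(\xi)E(\theta)-\Pi_1^T(\xi)S\Pi_1(\theta)$.
\end{theorem}

\begin{remark}
In \cite{OSRM} the first two terms of $M$ are written as $2E^T(\xi)\Pi_1(\theta)$, which defines the same quadratic form. A symmetric solution of that version also satisfies 3), by averaging with the transposed equation. We take $\Pi_1\in C^1$ and $\Pi_2$ continuous, and we read 3) as a derivative along diagonals. Then 3) and 5) amount to
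\begin{equation}\label{pi2}
\Pi_2(\xi,\theta)=\Pi_1^T(\xi-\theta-h)B+\int_{-h}^\theta M(\sigma+\xi-\theta,\sigma)\,d\sigma,\qquad\xi\ge\theta.
\end{equation}
Hypothesis a) does not follow from b), even for a stabilizable system; see section 5.
\end{remark}

\noindent\textbf{Problem Statement.} We look for a necessary and sufficient replacement for a) and b) that is linear in the unknowns, and for formulas for $V$ and $u^*$ that contain only open-loop data.

\medskip
If \eqref{law} is admissible, then $\Delta-D\Gamma$ is invertible on the imaginary axis. Hence stabilizability implies
\begin{equation}\label{H}
\operatorname{rank}\,[\,\Delta(i\omega)\ \ D\,]=n\quad\text{for all }\omega\in\R.\tag{H}
\end{equation}
Under \eqref{H}, the matrix $\Omega=\Delta Q^{-1}\Delta^\sim+S$ is Hermitian on the axis, and
\begin{equation}\label{Om}
c(1+\omega^2)I\le\Omega(i\omega)\le C(1+\omega^2)I.
\end{equation}

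\begin{definition}
Assume \eqref{H}. The Lyapunov matrix and the Green matrix of the control problem are
\begin{equation}\label{UG}
U(t)=\frac1{2\pi}\int_\R\Omega(i\omega)^{-1}e^{i\omega t}\,d\omega,\qquad
G(t)=-Q^{-1}\Big(U'(t)+\int d\eta^T(\theta)\,U(t-\theta)\Big).
\end{equation}
\end{definition}

By \eqref{Om}, the Fourier integral converges absolutely, $U\in H^1(\R)$ is real, and $U(-t)=U^T(t)$. Moreover
\begin{equation}\label{GU}
Q\hat G=\Delta^\sim\hat U,\qquad\Delta\hat G+S\hat U=I.
\end{equation}
The second identity gives $G'=\delta I+G_1$ with $G_1\in L^2(\R)$. Thus $G$ is of class $H^1$ on each half-line, with a unit jump at zero. We set $G(0)=G(0-)$. If $D=0$ and the system is stable, then $G$ is its fundamental matrix $K$ for $t\ne0$, and $U(\tau)=\int_0^\infty K^T(t)QK(t+\tau)\,dt$ is the usual delay Lyapunov matrix \cite{KZ}.

An initial function acts on the future through the structural operator \cite{DM}:
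\[
F\varphi=\varphi(0)\delta+f_\varphi,\qquad f_\varphi(t)=\int_{[-h,-t)}d\eta(\sigma)\,\varphi(t+\sigma)\quad(0<t<h),
\]
with $f_\varphi=0$ elsewhere.

\begin{definition}
Assume \eqref{H}. For $\varphi,\psi\in\mathrm{PC}$ and $\xi\in[-h,0]$, put
\begin{align*}
W(\varphi,\psi)&=\varphi^T(0)\,(U*F\psi)(0)+\int_0^hf_\varphi^T(t)\,(U*F\psi)(t)\,dt,\\
(\cT\varphi)(\xi)&=-G(\xi)\varphi(0)-\int_0^hG(\xi-t)f_\varphi(t)\,dt.
\end{align*}
\end{definition}

The form $W$ is the functional with prescribed derivative of \cite{Huang,KZ}, written with the new matrix $U$. The function $-\cT\varphi$ is the Cauchy formula with $G$ in place of the fundamental matrix, evaluated at negative times. We can now state the main theorems, whose proofs are given in the next section.

\begin{theorem}\label{main}
For system \eqref{gen} with $Q>0$ and $R>0$, the following statements are equivalent.
\begin{itemize}
\item[i)] The system is stabilizable.
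\item[ii)] Condition \eqref{H} holds, and the linear equation
\begin{equation}\label{lin}
\Pi_0G(t)+\int_{-h}^0\Pi_1(\theta)G(t+\theta)\,d\theta=U(t),\qquad0<t\le h,
\end{equation}
has a solution $\Pi_0\in\R^{n\times n}$, $\Pi_1\in L^2([-h,0],\R^{n\times n})$.
\item[iii)] Condition \eqref{H} holds, and $\sum_{k\ge0}W(\varphi,\cT^k\varphi)$ converges for the $n$ functions $\varphi$ that vanish on $[-h,0)$ and equal a coordinate vector at $0$.
\end{itemize}
When they hold, the solution of \eqref{lin} is unique, $\Pi_0=\Pi_0^T>0$, and the law \eqref{opt} is admissible and optimal. Every input of finite cost satisfies
\begin{equation}\label{square}
J(\varphi,u)=V(\varphi)+\int_0^\infty\big\|R^{1/2}\big(u(t)-u^*(x_t)\big)\big\|^2dt.
\end{equation}
For system \eqref{sys}, the solution of \eqref{lin}, completed by \eqref{pi2}, is the one and only triple satisfying a) and b) of Theorem \ref{old}.
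\end{theorem}

\begin{theorem}\label{series}
Let system \eqref{gen} satisfy \eqref{H}. For every $\varphi\in\mathrm{PC}$,
\begin{equation}\label{Vser}
V(\varphi)=\sum_{k=0}^\infty W(\varphi,\cT^k\varphi).
\end{equation}
The terms are nonnegative, and both sides may be infinite. If the system is stabilizable, then also
\begin{equation}\label{user}
u^*(\varphi)=-R^{-1}D^T\sum_{k=0}^\infty\big(U*F\cT^k\varphi\big)(0),
\end{equation}
and both series converge geometrically, uniformly for $\|\varphi\|_h\le1$.
\end{theorem}

\section{Main results}

We first study the control problem on the whole time axis, which leads to the series. We then show that \eqref{lin} propagates from $(0,h]$ to all positive times. Condition \eqref{H} is assumed in Propositions \ref{pT}--\ref{pprop}.

The operators with symbols $\Delta$ and $\Delta^\sim$ are
\[
\cD x=\dot x-\int d\eta(\theta)\,x(\cdot+\theta),\qquad\cD^*p=-\dot p-\int d\eta^T(\theta)\,p(\cdot-\theta).
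\]
Let $\cH$ be the space of pairs $w=(x,u)\in L^2(\R,\R^{n+r})$, with the inner product given by $\langle w,w\rangle=\int_\R(x^TQx+u^TRu)\,dt$. Let $P_+$ and $P_-$ be the truncations to positive and negative times, and put
\[
\Lambda w=\cD x-Du\in H^{-1}(\R).
\]
The trajectories of \eqref{gen} with finite cost, restricted to $t\ge0$ and extended by zero, are exactly the causal $w\in\cH$ with $\Lambda w=F\varphi$.

Let $\cF$ consist of the elements of $H^{-1}(\R,\R^n)$ supported in $[0,h]$, with the inner product
\[
[f,g]=(U*f,g)=\frac1{2\pi}\int_\R\hat f^{\,*}\,\Omega^{-1}\hat g\,d\omega.
\]
By \eqref{Om}, the norm $\|\cdot\|_\cF$ is equivalent to that of $H^{-1}$. Also $W(\varphi,\psi)=[F\varphi,F\psi]$. For $f\in\cF$, define
\[
p_f=U*f\in H^1(\R),\qquad x_f=G*f=Q^{-1}\cD^*p_f,\qquad w_f=(x_f,\,-R^{-1}D^Tp_f).
\]
Then $\Lambda w_f=f$ by \eqref{GU}, and $\langle w_f,w\rangle=(p_f,\Lambda w)$ for all $w\in\cH$. In particular,
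\begin{equation}\label{dual}
\langle w_f,w\rangle=[f,\Lambda w]\qquad\text{whenever }\Lambda w\in\cF.
\end{equation}
Finally, put
\begin{equation}\label{T}
Tf=\Lambda P_-w_f=f-\Lambda P_+w_f.
\end{equation}
The first expression is supported in $(-\infty,h]$ and the second in $[0,\infty)$. Hence $T$ maps $\cF$ into itself.

\begin{proposition}\label{pT}
The operator $T$ is self-adjoint and compact, $0\le T\le I$, and $TF=F\cT$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\lambda_j\le Cj^{-4}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pT}]
By \eqref{dual},
\begin{equation}\label{form}
[g,f]=\langle w_g,w_f\rangle,\qquad[g,Tf]=\langle P_-w_g,P_-w_f\rangle.
\end{equation}
So $T$ is self-adjoint and $0\le T\le I$. For $t<0$, the functions $x=x_f$ and $p=p_f$ satisfy
\begin{equation}\label{ham}
\dot x(t)=\int d\eta(\theta)\,x(t+\theta)-Sp(t),\qquad
\dot p(t)=-\int d\eta^T(\theta)\,p(t-\theta)-Qx(t).
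\end{equation}
We know that $x\in L^2(\R)$ and $p\in H^1(\R)$. The first equation involves only negative times. Used twice, it gives $x\in H^2(-\infty,0)$. The second equation then gives $p\in H^2(-\infty,0)$, and the first gives $x\in H^3(-\infty,0)$. All these norms are at most $C\|f\|_\cF$. Therefore
\[
Xf=-x_f|_{[-h,0]},
\]
with the left limit taken at $0$, defines a bounded operator $X:\cF\to H^3(-h,0)$.

The distribution $\Lambda P_-w_f$ vanishes for $t<0$. It consists of the mass $-x_f(0-)\delta$ and, for $t>0$, of the function $-\int_{[-h,-t)}d\eta(\sigma)x_f(t+\sigma)$. Thus $T=FX$. By definition $\cT=XF$, so $TF=F\cT$.

For $\psi\in H^3(-h,0)$, let $\psi_1(\theta)=\int_0^\theta\psi$. For $v\in H^1(\R)$, Fubini's theorem and an integration by parts give
\[
(v,F\psi)=v^T(0)\Big(\psi(0)-\int_{[-h,0)}d\eta(\sigma)\psi_1(\sigma)\Big)-\int_0^h\dot v^T(t)f_{\psi_1}(t)\,dt.
\]
Here $\|f_{\psi_1}\|_{L^2}\le\nu\|\psi_1\|_{L^2}$. Consequently, up to an operator of rank at most $n$, $T$ factors through the embedding $H^4(-h,0)\to L^2(-h,0)$. The singular values of this embedding are $O(j^{-4})$.
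\end{proof}

\begin{proposition}\label{pmin}
For $f\in\cF$, the following three properties are equivalent: $\Lambda w=f$ has a causal solution $w\in\cH$; $f$ is orthogonal to $\ker(I-T)$; $\sum_k[f,T^kf]<\infty$. When they hold, $g=\sum_kT^kf$ converges, and $P_+w_g$ is the unique causal solution of least norm. Its squared norm is $[f,g]$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pmin}]
By compactness, $T$ has norm less than one on the orthogonal complement of $\ker(I-T)$. So the last two properties are equivalent, and they imply that $g$ exists and $(I-T)g=f$. In that case $\Lambda P_+w_g=f$ by \eqref{T}. By \eqref{dual}, every causal solution $w$ satisfies $\langle P_+w_g,w\rangle=\langle w_g,w\rangle=[g,f]$. Hence
\[
\|w\|_\cH^2=[f,g]+\|w-P_+w_g\|_\cH^2.
\]
Conversely, let $w$ be a causal solution and let $Tf_1=f_1$. Then $P_+w_{f_1}=0$ by \eqref{form}, so $[f_1,f]=\langle w_{f_1},w\rangle=0$.
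\end{proof}

We turn to the linear equation. Given a real matrix $\Pi_0$, a real matrix function $\Pi_1\in L^2$ and $\varepsilon\in\{0,1\}$, put
\[
\Phi(s)=\Pi_0+\int_{-h}^0\Pi_1(\theta)e^{s\theta}d\theta,\qquad\Delta_c=\Delta+S\Phi.
\]
Note that $\Phi$ is the transform of a measure supported in $[0,h]$. Define matrix functions $y,z$ by
\begin{equation}\label{yz}
\hat y=\varepsilon\hat U-\Phi\hat G=(\varepsilon I-\Phi Q^{-1}\Delta^\sim)\Omega^{-1},\qquad\hat z=(\hat y\Delta+\Phi)Q^{-1}.
\end{equation}
Equation \eqref{lin} with right-hand side $\varepsilon U$ says that $y=0$ on $(0,h]$. The definition of $\Omega$ gives
\begin{equation}\label{yzeq}
\hat y\Delta-\hat zQ=-\Phi,\qquad\hat yS+\hat z\Delta^\sim=\varepsilon I.
\end{equation}
Both $\hat y$ and $\hat z$ are continuous and $O(1/|\omega|)$; for $\hat z$ this follows from the second identity. So $y,z\in L^2(\R)$, and \eqref{yzeq} shows that they are of class $H^1$ on each half-line. If $\varepsilon=0$, then $z\in H^1(\R)$.

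\begin{proposition}\label{pprop}
If $y=0$ on $(0,h]$, then $y=z=0$ on $(0,\infty)$. If in addition $\varepsilon=0$, then $z=0$ and $yD=0$ on $\R$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pprop}]
In the time domain, \eqref{yzeq} gives, almost everywhere,
\begin{align}
\dot y(t)-\int y(t+\theta)\,d\eta(\theta)&=z(t)Q,&&t\notin[0,h],\label{ye}\\
-\dot z(t)-\int z(t-\theta)\,d\eta^T(\theta)&=-y(t)S,&&t\ne0.\label{ze}
\end{align}
Multiply \eqref{ye} on the right by $z^T(t)$, take the trace and integrate over $(h,\infty)$. Since $y(h)=0$, integration by parts produces no boundary term. Since $y=0$ on $(0,h]$, the shift $t+\theta\mapsto t$ in the delayed term produces none either. Using \eqref{ze}, we obtain
\[
\int_h^\infty\tr\big(zQz^T+ySy^T\big)\,dt=0.
\]
Hence $z=0$ on $[h,\infty)$. For $t>h$, \eqref{ye} is now a homogeneous retarded equation with zero history, so $y=0$ on $(0,\infty)$. For $t>0$, \eqref{ze} is then a homogeneous retarded equation in reversed time, with zero data on $[h,\infty)$. So $z=0$ on $(0,\infty)$.

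If $\varepsilon=0$, then $z(0)=0$ by continuity. We repeat the integration over $(-\infty,0)$. Again there are no boundary terms, this time because $z=0$ on $[0,\infty)$. Therefore $z=0$ and $yD=0$ for $t<0$ as well.
\end{proof}

The link with the Riccati equations is a form of Kalman's return difference identity.

\begin{proposition}\label{pfreq}
For system \eqref{sys}, the identity
\begin{equation}\label{kal}
\Delta^\sim\Phi+\Phi^\sim\Delta+\Phi^\sim S\Phi=Q
\end{equation}
holds if and only if $\Pi_0$ is symmetric, $\Pi_1\in C^1$, and \eqref{ric} holds with $\Pi_2$ defined by \eqref{pi2} and symmetry.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pfreq}]
Write the left side of \eqref{kal} minus $Q$ as $\int e^{s\theta}\Theta(\theta)\,d\theta$. Here $\Theta$ is a distribution supported in $[-h,h]$, and $\Theta(\theta)=\Theta^T(-\theta)$. Let $P$ be $\Pi_1$ extended by zero. Expanding the convolutions gives, on $(-\infty,0)$,
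\[
\Theta=P'-\Pi_0^TB\,\delta(\cdot+h)-\mathbf 1_{(-h,0)}\Big[(A^T-\Pi_0^TS)\Pi_1+\Pi_0^TE+\Pi_2(0,\cdot)\Big],
\]
with $\Pi_2(0,\cdot)$ as in \eqref{pi2}. This vanishes if and only if $\Pi_1$ is absolutely continuous, $\Pi_1(-h)=\Pi_0^TB$, and $\Pi_1'$ equals the bracket. In that case the bracket is continuous, so $\Pi_1\in C^1$. By symmetry $\Theta$ then vanishes on $(0,\infty)$ too, and what remains is
\[
\Theta=(\Pi_0-\Pi_0^T)\,\delta'-\big(A^T\Pi_0+\Pi_0^TA-\Pi_0^TS\Pi_0+\Pi_1(0)+\Pi_1^T(0)+Q\big)\,\delta.
\]
Thus $\Theta=0$ is equivalent to $\Pi_0=\Pi_0^T$ together with 1), 2) and 4). Relations 3) and 5) are built into \eqref{pi2}. The symmetric extension of \eqref{pi2} is continuous because $B^T\Pi_0B$ and $M(\sigma,\sigma)$ are symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{i) implies iii).} Let \eqref{law} be admissible. We have seen that \eqref{H} holds. For any $f\in\cF$, the formulas $\hat x=(\Delta-D\Gamma)^{-1}\hat f$ and $\hat u=\Gamma\hat x$ define a causal $w\in\cH$ with $\Lambda w=f$. By Proposition \ref{pmin}, $\ker(I-T)=\{0\}$, that is,
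\begin{equation}\label{gap}
\lambda_1<1.
\end{equation}
Since $W(\varphi,\cT^k\varphi)=[F\varphi,T^kF\varphi]$, statement iii) follows.

\emph{iii) implies ii) and uniqueness.} For the $n$ functions in iii), the distributions $F\varphi$ are the columns of $\delta I$. Proposition \ref{pmin} therefore gives causal matrix functions $Z_1,Z_2\in L^2$ with
\[
\Delta\hat Z_1-D\hat Z_2=I.
\]
Let $(\Pi_0,\Pi_1)$ solve the homogeneous version of \eqref{lin}, and take $\varepsilon=0$. By Proposition \ref{pprop} and \eqref{yzeq}, $y$ vanishes for $t>0$, $\hat yD=0$ and $\hat y\Delta=-\Phi$. Then
\[
\hat y=\hat y(\Delta\hat Z_1-D\hat Z_2)=-\Phi\hat Z_1,
\]
so $y$ is also causal. Hence $y=0$ and $\Phi=0$, which means $\Pi_0=0$ and $\Pi_1=0$.

For general $(\Pi_0,\Pi_1)$, the left side $v(t)$ of \eqref{lin} belongs to $H^1(0,h)$, and
\[
v'(t)=\Pi_1(-t)+\Pi_0G_1(t)+\int_{-h}^0\Pi_1(\theta)G_1(t+\theta)\,d\theta.
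\]
As $G_1\in L^2$, the map $(\Pi_0,\Pi_1)\mapsto(v(0+),v'(-\,\cdot))$ is the identity plus a compact operator on $\R^{n\times n}\times L^2$. We have just shown that it is injective, so it is bijective by the Fredholm alternative. Since $U\in H^1$, equation \eqref{lin} has exactly one solution.

\emph{ii) implies i).} Let $(\Pi_0,\Pi_1)$ solve \eqref{lin}, and take $\varepsilon=1$. By Proposition \ref{pprop}, the function
\[
\zeta(t)=y(t)-z(t)\Pi_0^T-\int_{-h}^0z(t-\theta)\Pi_1^T(\theta)\,d\theta
\]
vanishes for $t>0$. By \eqref{yz}, its transform is
\[
\hat\zeta=\hat y-\hat z\Phi^\sim=(I-\Phi Q^{-1}\Delta^\sim)\,\Omega^{-1}(I-\Delta Q^{-1}\Phi^\sim)-\Phi Q^{-1}\Phi^\sim.
\]
This expression is invariant under $\sim$, so $\zeta(t)=\zeta^T(-t)$. Since $\zeta\in L^2$, we conclude that $\zeta=0$. Substituting $\hat y=\hat z\Phi^\sim$ in \eqref{yzeq} gives, on the whole imaginary axis,
\[
\hat z\Delta_c^\sim=I,\qquad\hat z(\Phi^\sim\Delta-Q)=-\Phi.
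\]
Multiplying the second identity on the left by $\Delta_c^\sim$ gives \eqref{kal}.

Because $z$ vanishes for $t>0$, $\hat z$ extends to a function in the Hardy space of the left half-plane. The function $(\hat z\Delta_c^\sim-I)/(1-s)$ belongs to the same space and has zero boundary values, so it is zero. Hence $\Delta_c(s)$ is invertible for $\operatorname{Re}s\ge0$, and \eqref{opt} is admissible.

\emph{Optimality.} Let $x$ be the solution from $\varphi$ under the law \eqref{opt}, extended by zero for $t<-h$. Put $\hat p=\Phi\hat x$, so that the input is $u=-R^{-1}D^Tp$ for $t\ge0$. By \eqref{kal},
\[
Q\hat x=\Delta^\sim\hat p+\Phi^\sim\Delta_c\hat x.
\]
The closed-loop equation says that $\Delta_c\hat x$ is the transform of a distribution supported in $(-\infty,0]$. Multiplication by $\Phi^\sim$ preserves this property. Hence $\cD^*p=Qx$ for $t>0$, and $p\in H^1(0,\infty)$.

Any other trajectory from $\varphi$ with finite cost is $(x+x_1,u+u_1)$, where $(x_1,u_1)\in\cH$ is causal, $x_1\in H^1(\R)$ and $\cD x_1=Du_1$. The cross term in its cost vanishes:
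\[
\int_0^\infty(x^TQx_1+u^TRu_1)\,dt=\int_0^\infty p^T(\cD x_1-Du_1)\,dt=0.
\]
So \eqref{opt} is optimal, and the excess cost is $\|(x_1,u_1)\|_\cH^2$. From \eqref{kal} and $\Delta\hat x_1=D\hat u_1$ we get
\[
\hat x_1^*Q\hat x_1+\hat u_1^*R\hat u_1=\big\|R^{1/2}\big(\hat u_1+R^{-1}D^T\Phi\hat x_1\big)\big\|^2.
\]
Plancherel's theorem now gives \eqref{square}.

Divide \eqref{kal} by $i\omega$ and let $\omega\to\infty$. Since $\Phi(i\omega)\to\Pi_0$, we obtain $\Pi_0=\Pi_0^T$. If $\varphi$ vanishes on $[-h,0)$, integration by parts gives
\[
V(\varphi)=\int_0^\infty\big((\cD^*p)^Tx-p^TDu\big)\,dt=p^T(0+)\varphi(0)=\varphi^T(0)\Pi_0\varphi(0).
\]
This cost is positive when $\varphi(0)\ne0$, so $\Pi_0>0$.

\emph{System \eqref{sys}.} By the preceding steps and Proposition \ref{pfreq}, the solution of \eqref{lin} satisfies a) and b). Conversely, any triple satisfying a) and b) obeys \eqref{kal}, that is, $\Delta_c^\sim\Phi=Q-\Phi^\sim\Delta$. With \eqref{GU} this yields
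\[
\Delta_c^\sim(\hat U-\Phi\hat G)=(\Delta^\sim\hat U-Q\hat G)+\Phi^\sim(S\hat U+\Delta\hat G)=\Phi^\sim.
\]
By a), $\Phi\Delta_c^{-1}$ is the transform of a causal function. So $\hat U-\Phi\hat G=(\Phi\Delta_c^{-1})^\sim$ is the transform of a function that vanishes for $t>0$. The triple therefore solves \eqref{lin}, whose solution is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{series}]
We have $W(\varphi,\cT^k\varphi)=[F\varphi,T^kF\varphi]\ge0$, so \eqref{Vser} is Proposition \ref{pmin} with $f=F\varphi$. Let the system be stabilizable, and put $g=\sum_kT^kF\varphi=\sum_kF\cT^k\varphi$. By the same proposition, the unique optimal input is $-R^{-1}D^Tp_g(t)$. By Theorem \ref{main}, it is also $u^*(x_t)$. Both functions are continuous for $t\ge0$, and $g\mapsto p_g(0)$ is bounded on $\cF$. Evaluation at $t=0$ gives \eqref{user}. The convergence is geometric by \eqref{gap}.
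\end{proof}

\begin{remark}
Equation \eqref{lin} is analogous to the Yule--Walker equations and to Krein's continuous version of them \cite{Krein}. Unlike those equations, it is not symmetric, and its solvability is not automatic. The series comes from von Neumann's alternating projections, applied to the solutions of $\Lambda w=F\varphi$ and to the causal pairs. Related series are used in prediction theory \cite{WM,IK}. For delay-free systems, the counterparts of the $\lambda_j$ are the squared Hankel singular values of normalized coprime factors \cite{GM}.
\end{remark}

\section{Lower and upper bounds for the Bellman functional}

Assume \eqref{H}. Let $V_N$ and $u_N$ be the sums of the terms with $k<N$ in \eqref{Vser} and \eqref{user}, so that $V_0=0$ and $u_0=0$. For a stabilizable system, the spectral theorem gives
\[
(1-\lambda_1^N)V\le V_N\le V.
\]
The same terms give much closer bounds when they are weighted with the coefficients of the Fredholm determinant of $T$, as in the Plemelj--Smithies formulas \cite{Simon}.

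Let $m$ be Lebesgue measure on $[-h,0]$ plus a unit mass at $0$. Then $(\cT\varphi)(\xi)=\int L(\xi,\theta)\varphi(\theta)\,m(d\theta)$, where
\[
L(\xi,0)=-G(\xi),\qquad L(\xi,\theta)=-\int_{[-h,\theta)}G(\xi-\theta+\sigma)\,d\eta(\sigma)\quad(\theta<0).
\]
Define the numbers
\begin{gather*}
a_j=\int\!\cdots\!\int\tr\big[L(\theta_1,\theta_2)L(\theta_2,\theta_3)\cdots L(\theta_j,\theta_1)\big]\,m(d\theta_1)\cdots m(d\theta_j),\\
e_0=1,\qquad e_k=\frac1k\sum_{j=1}^k(-1)^{j-1}a_je_{k-j},\qquad d_N=\sum_{k=0}^N(-1)^ke_k.
\end{gather*}
When $d_N>0$, put
\begin{gather*}
\overline V_N=\frac1{d_N}\sum_{k=0}^N(-1)^ke_kV_{N-k},\qquad
\overline u_N=\frac1{d_N}\sum_{k=0}^N(-1)^ke_ku_{N-k},\\
\beta_N=\frac{\|S\|\,\|U(0)\|^2(1+\nu h)^2}{q}\cdot\frac{e_N^2}{d_N^4}.
\end{gather*}
All these objects are obtained from \eqref{UG} by finitely many integrations over bounded intervals. No equation has to be solved.

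\begin{theorem}\label{bounds}
Let system \eqref{gen} satisfy \eqref{H}. Then $0\le e_N\le(C/N)^{4N}$ for $N\ge1$. The system is stabilizable if and only if $d_N>0$ for some odd $N$, and in that case $d_N$ has a positive limit. For every odd $N$ with $d_N>0$, the following statements hold.
\begin{itemize}
\item[i)] For all $\varphi\in\mathrm{PC}$,
\[
\frac{d_N}{d_N+e_N}\,\overline V_N(\varphi)\le V(\varphi)\le\overline V_N(\varphi).
\]
\item[ii)] If $\beta_N<1$, as is the case for large $N$, then the law $\overline u_N$ is admissible, and
\[
0\le J(\varphi,\overline u_N)-V(\varphi)\le\frac{\beta_N}{1-\beta_N}\big(V(\varphi)+qh\|\varphi\|_h^2\big).
\]
\item[iii)] For system \eqref{sys} with $BD\ne0$, the exponent $4N$ is exact for these approximations. There is a continuous $\varphi$, independent of $N$, with $\overline V_N(\varphi)-V(\varphi)\ge(c/N)^{4N}V(\varphi)>0$.
\end{itemize}
\end{theorem}

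\begin{proof}[Proof of Theorem \ref{bounds}]
On $H^1(-h,0)$, the operator $\cT$ is the integral with respect to $m$ of the operators $\varphi\mapsto L(\cdot,\theta)\varphi(\theta)$. These have rank at most $n$, and their trace norms are uniformly bounded because $G\in H^1(-\infty,0)$. Taking traces under the integral gives $\tr\cT^j=a_j$. The map $X:\cF\to H^1(-h,0)$ is of trace class, since it factors through $H^3$. Hence
\[
a_j=\tr(XF)^j=\tr(FX)^j=\sum_i\lambda_i^j.
\]
By Newton's identities, $e_k$ is the $k$th elementary symmetric function of the $\lambda_i$. Proposition \ref{pT} gives, for $t>0$,
\[
0\le e_Nt^N\le\prod_i(1+t\lambda_i)\le\exp(Ct^{1/4}).
\]
The choice $t=N^4$ proves the bound on $e_N$. Also $d_N\to\prod_i(1-\lambda_i)$.

Let $\chi_N(\lambda)=\sum_{k=0}^N(-1)^ke_k\lambda^{N-k}$, so that $\chi_N(1)=d_N$. Let $e_k^{(i)}$ be the elementary symmetric functions with $\lambda_i$ left out. Since $e_k=e_k^{(i)}+\lambda_ie_{k-1}^{(i)}$, the sum telescopes to $\chi_N(\lambda_i)=(-1)^Ne_N^{(i)}$. Moreover $\chi_N(0)=(-1)^Ne_N$. Therefore
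\begin{equation}\label{chi}
0\le-\chi_N(T)\le e_NI\qquad\text{for odd }N.
\end{equation}
If the system is stabilizable, then $\lambda_1<1$, and the limit of $d_N$ is positive. If it is not, then statement iii) of Theorem \ref{main} fails, so $\lambda_1=1$. In that case $d_N=\chi_N(\lambda_1)\le0$ for all odd $N$.

From now on, $N$ is odd and $d_N>0$. Summing the geometric series gives
\begin{equation}\label{err}
\frac1{d_N}\sum_{k=0}^N(-1)^ke_k\sum_{0\le j<N-k}T^j-(I-T)^{-1}=-\frac1{d_N}\chi_N(T)(I-T)^{-1}=:Y_N.
\end{equation}

i) We have $\overline V_N(\varphi)-V(\varphi)=[F\varphi,Y_NF\varphi]$. By \eqref{chi}, this lies between $0$ and $(e_N/d_N)V(\varphi)$.

ii) Since $N$ is odd and $0\le\lambda_i\le1$, Bonferroni's inequality gives $d_N\le\prod_i(1-\lambda_i)\le1-\lambda_1$. Hence $\|Y_N\|\le e_N/d_N^2$. For a vector $v$ and $t\in[0,h]$, we have $\|v\,\delta(\cdot-t)\|_\cF^2=v^TU(0)v$. It follows that
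\[
\|p_g(0)\|\le\|U(0)\|^{1/2}\|g\|_\cF,\qquad\|F\psi\|_\cF\le\|U(0)\|^{1/2}\big(\|\psi(0)\|+\nu\|\psi\|_{L^1}\big).
\]
By \eqref{err}, $(\overline u_N-u^*)(\psi)=-R^{-1}D^Tp_g(0)$ with $g=Y_NF\psi$. So
\[
\big\|R^{1/2}(\overline u_N-u^*)(\psi)\big\|\le\|S\|^{1/2}\|U(0)\|\frac{e_N}{d_N^2}\big(\|\psi(0)\|+\nu\|\psi\|_{L^1}\big).
\]
In particular, $\overline u_N$ has the form \eqref{law}. Let $J_\tau$ be the cost accumulated on $[0,\tau]$ under $\overline u_N$. Apply \eqref{square} to the input that follows $\overline u_N$ up to time $\tau$ and $u^*$ afterwards. With Young's convolution inequality,
\[
J_\tau\le V(\varphi)+\beta_Nq\int_{-h}^\tau\|x(t)\|^2dt\le V(\varphi)+\beta_N\big(J_\tau+qh\|\varphi\|_h^2\big).
\]
Solving for $J_\tau$ and letting $\tau\to\infty$ proves the estimate. All closed-loop solutions are thus square integrable. This excludes characteristic roots with $\operatorname{Re}s\ge0$, so $\overline u_N$ is admissible.

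iii) Choose $v\in\R^r$ with $b=BDv\ne0$, and define $Z:\cF\to H^2(-h,0)$ by $Zf=v^TD^Tp_f|_{(-h,0)}$. By \eqref{ham},
\[
(Zf)'(t)=-b^Tp_f(t+h)-v^TD^T\Big(A^Tp_f(t)+Qx_f(t)+\int_{-h}^0E^T(\theta)p_f(t-\theta)\,d\theta\Big).
\]
The space $\cF$ is the dual of $H^1(0,h)$. By the Riesz representation theorem, $f\mapsto p_f|_{(0,h)}$ is therefore onto $H^1(0,h)$. So the first term maps $\cF$ onto the scalar space $H^1(-h,0)$. The remaining terms are compact maps into that space. Indeed, $p_f$ and $x_f$ are bounded in $H^2(-h,0)$, and convolution with an integrable kernel is compact on bounded intervals. Hence $Z$ has closed range of finite codimension.

The embedding $H^2\to L^2$ has singular values of exact order $j^{-2}$. So the singular values of $Z$, viewed as a map into $L^2$, are at least $cj^{-2}$. By \eqref{form}, $[f,Tf]\ge c\|Zf\|_{L^2}^2$, and therefore $\lambda_j\ge cj^{-4}$. Take $f\ne0$ with $Tf=\lambda_1f$, and put $\varphi=Xf/\lambda_1$, so that $F\varphi=f$. Since $d_N\le1$,
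\[
\frac{\overline V_N(\varphi)-V(\varphi)}{V(\varphi)}=\frac{e_N^{(1)}}{d_N}\ge\lambda_2\cdots\lambda_{N+1}\ge(c/N)^{4N}.\qedhere
\]
\end{proof}

The first term of \eqref{Vser} already implies the cubic bound of \cite{OSRM}, with a constant that requires no knowledge of the optimal gain. The last step of the argument is the one used by Huang \cite{Huang}.

\begin{corollary}\label{cubic}
Assume \eqref{H}. Let $\mu$ be the total variation of $\eta$ on $[-h,0]$, and let $\kappa=(\mu^2+q\|S\|/2)^{1/2}$. For every $\varphi\ne0$,
\[
V(\varphi)\ge W(\varphi,\varphi)\ge\frac{q\,\|\varphi(0)\|^3}{6(\kappa+\nu)\|\varphi\|_h}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cubic}]
Since $\|\Delta(i\omega)\|\le|\omega|+\mu$, we have $\Omega(i\omega)\le(2/q)(\omega^2+\kappa^2)I$. In particular $\kappa>0$. Hence $W(\varphi,\varphi)\ge(q/2)\|v\|_{L^2(0,\infty)}^2$, where
\[
v(t)=e^{-\kappa t}\varphi(0)+\int_0^te^{-\kappa(t-\tau)}f_\varphi(\tau)\,d\tau.
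\]
Now $\|v(t)\|\ge\|\varphi(0)\|-(\kappa+\nu)\|\varphi\|_h\,t$. Integrate the square of the right side over the interval where it is positive.
\end{proof}

\section{Numerical examples}

\textbf{A check without delay.} Let $\dot x=ax+bu$ with $Q=R=1$ and $\gamma=\sqrt{a^2+b^2}>0$. Then
\[
U(t)=\frac{e^{-\gamma|t|}}{2\gamma},\qquad G(t)=(\gamma\operatorname{sgn}t-a)U(t)\quad(t\ne0),\qquad\lambda_1=\frac{\gamma+a}{2\gamma},\qquad\lambda_2=0.
\]
We have $\lambda_1=1$ exactly in the unstabilizable case $b=0$, $a>0$. Otherwise \eqref{lin} has the solution $\Pi_1=0$, $\Pi_0=1/(\gamma-a)$. This is the positive root of $2a\Pi_0-b^2\Pi_0^2+1=0$, and $\overline V_1=V$.

\medskip\noindent
\textbf{A spurious Riccati solution.} Let $h=Q=R=1$ and
\[
\dot x(t)=2x(t)-2x(t-1)+\int_{-1}^0(2+4\theta)x(t+\theta)\,d\theta+u(t).
\]
The law $u=-6x(t)$ is admissible, since it leaves the instantaneous coefficient $-4$ while $\nu=3$. Substitution shows that
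\[
\Pi_0=1,\qquad\Pi_1=-2,\qquad\Pi_2(\xi,\theta)=-8\xi\theta-6(\xi+\theta)-2|\xi-\theta|
\]
satisfy all of hypothesis b). However, $\Delta_c(0)=-1$ and $\Delta_c(s)\to+\infty$ as $s\to+\infty$, so the resulting closed loop has a positive root. Thus the Riccati equations together with $\Pi_0>0$ do not single out the optimal control. By Theorem \ref{main}, equation \eqref{lin} has no such spurious solution.

\medskip\noindent
\textbf{The example of \cite[section 5]{OSRM}.} There $q=\|S\|=1$, and we take $E=0$, as no distributed kernel is listed. The printed matrices $A$ and $B$ have Frobenius norms below $38.3$ and $37.6$, so $\kappa+\nu<114$. For $\|\varphi\|_h\le0.1$, Corollary \ref{cubic} gives $V(\varphi)\ge\|\varphi(0)\|^3/69$. The coefficient reported in \cite{OSRM} for the same ball is about $7.6\times10^{-23}$.

\section{Conclusions}

For stabilizable retarded systems with state delays and positive definite weights, the optimal control is determined by a linear equation on the delay interval, built from an open-loop extension of the delay Lyapunov matrix. Its solution automatically satisfies every hypothesis of the Riccati theorem in \cite{OSRM}. The same matrix gives explicit series for the Bellman functional and the control, a criterion for stabilizability, and global two-sided bounds with a computable, factorially small gap.

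The error estimates refer to exact values of the integrals, and the effect of quadrature has not been analyzed. Input delays, semidefinite state weights and neutral systems are not covered.

\begin{thebibliography}{99}
\bibitem{Kras} N. N. Krasovskii. On the analytic construction of an optimal control in a system with time lags. \emph{J. Appl. Math. Mech.} 26, 1962.
\bibitem{Ross} D. W. Ross and I. Fl\"ugge-Lotz. An optimal control problem for systems with differential-difference equation dynamics. \emph{SIAM J. Control} 7, 1969.
\bibitem{OSRM} J.-M. Ortega-Mart\'inez, O.-J. Santos-S\'anchez, L. Rodr\'iguez-Guerrero and S. Mondi\'e. Technical comments on the optimal control for linear distributed time-delay. arXiv:2201.05676, 2022.
\bibitem{DMM} M. C. Delfour, C. McCalla and S. K. Mitter. Stability and the infinite-time quadratic cost problem for linear hereditary differential systems. \emph{SIAM J. Control} 13, 1975.
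\bibitem{VK} R. B. Vinter and R. H. Kwong. The infinite time quadratic control problem for linear systems with state and control delays: an evolution equation approach. \emph{SIAM J. Control Optim.} 19, 1981.
\bibitem{Gibson} J. S. Gibson. Linear-quadratic optimal control of hereditary differential systems: infinite dimensional Riccati equations and numerical approximations. \emph{SIAM J. Control Optim.} 21, 1983.
\bibitem{KS} F. Kappel and D. Salamon. Spline approximation for retarded systems and the Riccati equation. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem{SMK} O. Santos, S. Mondi\'e and V. L. Kharitonov. Linear quadratic suboptimal control for time delays systems. \emph{Int. J. Control} 82, 2009.
\bibitem{CPJ} L. Cui, B. Pang and Z.-P. Jiang. Learning-based adaptive optimal control of linear time-delay systems: a policy iteration approach. arXiv:2210.00204, 2022.
\bibitem{Reis} T. Reis. A Newton--Kleinman iteration for infinite-dimensional linear-quadratic optimal control. arXiv:2610.03242, 2026.
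\bibitem{KL} A. V. Kim and A. B. Lozhnikov. A linear-quadratic problem for systems with delay in the state. Exact solutions of Riccati equations. \emph{Autom. Remote Control} 61, 2000.
\bibitem{Dolgii} Yu. F. Dolgii. Exact solutions of an optimal stabilization problem for systems of differential equations with aftereffect. \emph{Trudy Inst. Mat. Mekh. UrO RAN} 21(4), 2015.
\bibitem{Milman} M. H. Milman. Approximating the linear quadratic optimal control law for hereditary systems with delays in the control. JPL Publication 87-6, 1987.
\bibitem{CW} F. M. Callier and J. Winkin. LQ-optimal control of infinite-dimensional systems by spectral factorization. \emph{Automatica} 28, 1992.
\bibitem{Roberts} J. D. Roberts. Linear model reduction and solution of the algebraic Riccati equation by use of the sign function. \emph{Int. J. Control} 32, 1980.
\bibitem{LRR} H. Langer, A. C. M. Ran and B. A. van de Rotten. Invariant subspaces of infinite dimensional Hamiltonians and solutions of the corresponding Riccati equations. \emph{Oper. Theory Adv. Appl.} 130, 2002.
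\bibitem{BMR} P. Bub\'ak, C. V. M. van der Mee and A. C. M. Ran. Approximation of solutions of Riccati equations. \emph{SIAM J. Control Optim.} 44, 2005.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{KZ} V. L. Kharitonov and A. P. Zhabko. Lyapunov--Krasovskii approach to the robust stability analysis of time-delay systems. \emph{Automatica} 39, 2003.
\bibitem{DM} M. C. Delfour and A. Manitius. The structural operator $F$ and its role in the theory of retarded systems, I. \emph{J. Math. Anal. Appl.} 73, 1980.
\bibitem{Huang} W. Huang. Generalization of Liapunov's theorem in a linear delay system. \emph{J. Math. Anal. Appl.} 142, 1989.
\bibitem{Krein} M. G. Krein. Continuous analogues of propositions on polynomials orthogonal on the unit circle. \emph{Dokl. Akad. Nauk SSSR} 105, 1955.
\bibitem{WM} N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, II. \emph{Acta Math.} 99, 1958.
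\bibitem{IK} A. Inoue and Y. Kasahara. Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34, 2006.
\bibitem{GM} K. Glover and D. McFarlane. Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. \emph{IEEE Trans. Automat. Control} 34, 1989.
\bibitem{Simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.
\end{thebibliography}

\end{document}
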